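# A Short Proof of Near-Optimal Regret for Private Experts in the Realizable Regime

Claude

*Autonomous unpublished manuscript*

## Abstract

We revisit differentially private (DP) prediction from $d$ experts when some expert has total loss at most $L^\star$. Asi, Feldman, Koren and Talwar gave an algorithm for this problem with regret $\widetilde O(L^\star\log d+\varepsilon^{-1}\log^{1.5}d)$. We give a shorter proof of their theorem, for the same algorithm, under both pure and approximate DP. Earlier analyses count the algorithm's switches by cutting time into blocks, proving a tail bound in each block, and applying a concentration inequality. We replace all three steps by one observation: comparing two independent samples shows that each switch shrinks the expected total weight of the experts by a constant factor.

## 1 Introduction

In private online prediction from experts (DP-OPE), a learner follows one of $d$ experts in each of $T$ rounds and then sees the losses of all of them. It must compete with the best expert, while its choices reveal little about the losses of any one round. The problem is *realizable* if some expert never suffers a loss.

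Asi, Feldman, Koren and Talwar [AFKT23] showed that realizability makes the regret polylogarithmic in both $d$ and $T$ against oblivious adversaries. Their algorithm draws an expert from the exponential mechanism, keeps it until a sparse vector test reports that it has lost too much, and then draws again. Each such switch costs both privacy and loss. The substance of their theorem is that, with probability $1-O(\beta)$, there are only $O(\log(d/\beta))$ switches.

Their proof divides the horizon into blocks over which the total weight of the experts halves. It then shows that the number of switches in a block has a geometric tail, and adds up the blocks using a concentration bound for geometric variables, derived from the Chernoff bound. Later analyses of related algorithms follow the same plan [GHY24, LY26]. We show that it is enough to look at the total weight at the switches themselves.

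### 1.1 Contributions

- **A direct bound on the number of switches.** By the time the algorithm drops an expert $x$, every expert that it would have dropped no later than $x$ has lost most of its weight. By symmetry, an independent sample is such an expert with probability at least $1/2$. So the total weight contracts in expectation (Lemma 3). It starts at $d$ and never falls below $1$, and Markov's inequality finishes the count.

- **A complete proof of the DP-OPE theorem.** We prove both parts of the main theorem of [AFKT23], with an explicit high-probability bound for every $L^\star$ (Theorem 1). The only results it imports are composition and the privacy of the sparse vector test. The original statement needs three corrections at extreme parameter values, which we list after the theorem.

- **A constant factor on $L^\star$.** With different parameters, the same proof replaces the term $L^\star\log(d/\beta)$ by $8L^\star$ (Corollary 1).

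| | How switches are counted | Sufficient switching budget ($L^\star=0$) |
|---|---|---|
| [AFKT23] | blocks, geometric tail per block, concentration | $6\lceil\log d\rceil+24\log(1/\beta)$ |
| [LY26] (a different algorithm) | blocks, switch probability per block, Chernoff bound | $71(\log d+1)+280\log(1/\beta)$ |
| **This work** | symmetry of two samples, Markov's inequality | $2\log(d/\beta)$ |

*Table 1: Arguments that bound the number of switches.*

### 1.2 Related work

Without realizability, regret bounds for DP-OPE grow polynomially with $T$ [JT14, AS17, AFKT22]. For the realizable case, the algorithm and the potential function used here are both due to [AFKT23]. Gao, Huang and Yang [GHY24] carry the block argument over to federated learning. Li and Ye [LY26] obtain expected regret $\widetilde O(\sqrt{L^\star})$ with a more elaborate algorithm, and recover the realizable rates in expectation. As they do, we fix the sparse vector noise in advance and argue privacy through transcripts.

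The argument closest in spirit to Lemma 3 is that of Asi, Feldman, Kale, Koren, Singhal and Talwar [AFKKST26]. They show that a soft-minimum potential makes progress over an epoch that begins with polylogarithmically many samples from exponential weights. Their result is regret $\widetilde O(\sqrt T+1/\varepsilon)$ for general losses, which does not imply the realizable bound.

The ideas behind Lemma 3 are familiar outside privacy. It is a weighted form of the folklore fact that a random surviving expert outlasts half of the survivors on average. Angluin and Dohrn [AD17] use a similar pairwise symmetry for learning from random counterexamples. Passing from expected contraction to a tail bound is the standard multiplicative drift argument [DG10].

## 2 Preliminaries

An oblivious adversary fixes a sequence $\mathcal S=(\ell_1,\dots,\ell_T)$ of losses $\ell_t:[d]\to[0,1]$ before the game begins, where $d\ge2$. In round $t$ the algorithm $\mathcal A$ chooses $x_t\in[d]$, pays $\ell_t(x_t)$ and observes $\ell_t$. Its output is $\mathcal A(\mathcal S)=(x_1,\dots,x_T)$. We bound the total loss $\sum_t\ell_t(x_t)$, which is at least the regret.

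**Definition 1 (Differential privacy).** Two loss sequences are *neighbors* if they differ in one round. An algorithm $\mathcal A$ is $(\varepsilon,\delta)$-DP if
$$\Pr[\mathcal A(\mathcal S)\in\mathcal O]\le e^{\varepsilon}\Pr[\mathcal A(\mathcal S')\in\mathcal O]+\delta$$
for all neighbors $\mathcal S,\mathcal S'$ and all sets $\mathcal O$ of outputs. It is $\varepsilon$-DP if this holds with $\delta=0$.

### 2.1 Background on differential privacy

We rely on two standard facts.

**Lemma 1 (Composition; [DR14, Section 3.5], [BS16, Propositions 1.3 and 1.4, Lemma 2.3]).** *An adaptive composition of $K$ mechanisms, each $\eta$-DP, is $K\eta$-DP. For every $\delta\in(0,1)$ it is also $\big(K\eta^2/2+\eta\sqrt{2K\log(1/\delta)},\,\delta\big)$-DP.*

**Sparse vector technique.** A query is *$1$-sensitive* if its values on neighbors differ by at most $1$.

**Lemma 2 (AboveThreshold; [DR14, Theorem 3.23]).** *Fix a threshold $L$ and $1$-sensitive queries $q_1,\dots,q_n$. Draw $\rho\sim\mathrm{Lap}(4/\varepsilon)$ and $\nu_1,\dots,\nu_n\sim\mathrm{Lap}(8/\varepsilon)$ independently. Reporting the first $i$ with $q_i(\mathcal S)+\nu_i\ge L+\rho$, or that there is none, is $(\varepsilon/2)$-DP.*

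**Additional notation.** Logarithms are natural, $[n]=\{1,\dots,n\}$, and $\mathrm{Lap}(b)$ has density $e^{-|z|/b}/(2b)$.

## 3 Near-optimal regret for private experts

Given $\eta>0$ and $L^\star\ge0$, define for $t\in[T+1]$ the weights, their total, and the resulting distribution:
$$w_t(x)=\exp\Big(-\frac\eta2\max\Big\{\sum_{i<t}\ell_i(x)-L^\star,\ 0\Big\}\Big),\qquad \phi_t=\sum_{x\in[d]}w_t(x),\qquad p_t(x)=\frac{w_t(x)}{\phi_t}.$$
Weights start at $1$ and never increase. The distribution $p_t$ is the exponential mechanism [MT07] with the scores $\max\{\sum_{i<t}\ell_i(x),L^\star\}$ used in [AFKT23].

> **Algorithm 1** (Sparse vector with resampling [AFKT23])
>
> **Parameters:** switching budget $K$, loss bound $L^\star$, rate $\eta$, threshold $L$, privacy parameter $\varepsilon$.
>
> 1. Draw $\rho_1,\dots,\rho_T\sim\mathrm{Lap}(4/\varepsilon)$ and $\nu_1,\dots,\nu_T\sim\mathrm{Lap}(8/\varepsilon)$ independently.
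> 2. Set $k=0$ and $s=1$, and draw $x$ from the uniform distribution $p_1$.
> 3. For $t=1,\dots,T$:
>    - Play $x_t=x$ and observe $\ell_t$.
>    - If $k<K$ and $\sum_{i=s}^t\ell_i(x)+\nu_t\ge L+\rho_s$, then *switch*: set $k=k+1$ and $s=t+1$, and draw a fresh $x\sim p_s$.

The switches cut the rounds into *phases*. Each of the first $K$ phases is *monitored* by its own copy of AboveThreshold. (In the pseudocode of [AFKT23], a test takes effect one round later. The proof below applies to that version too, with $+2$ in place of $+1$ in (1).)

**Theorem 1.** *Let $\ell_1,\dots,\ell_T$ be chosen obliviously, and suppose that some expert $x^\star$ has $\sum_t\ell_t(x^\star)\le L^\star$. Let $\varepsilon,\eta>0$ and $0<\beta<1/2$, and set $B=\log(2T^2/\beta)$ and $L=L^\star+4/\eta+8B/\varepsilon$. For every integer $K\ge2\log(d/\beta)$, with probability at least $1-2\beta$, Algorithm 1 satisfies*
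$$\sum_{t=1}^T\ell_t(x_t)\le K\Big(L^\star+\frac4\eta+\frac{16B}\varepsilon+1\Big).\tag{1}$$
*Suppose also that $K=O(\log(d/\beta))$, as holds for the value $6\lceil\log d\rceil+24\log(1/\beta)$ of [AFKT23], rounded up.*

*(i) For $\eta=\varepsilon/(2K)$, the algorithm is $\varepsilon$-DP and the bound (1) is*
$$O\Big((L^\star+1)\log(d/\beta)+\frac{\log^2d+\log(T/\beta)\log(d/\beta)}{\varepsilon}\Big).$$

*(ii) Let $\delta\in(0,1)$, $\varepsilon\le16\log(1/\delta)$ and $\eta_0=\varepsilon/\big(4\sqrt{2K\log(1/\delta)}\big)$. For $\eta=\max\{\eta_0,\varepsilon/(2K)\}$, the algorithm is $(\varepsilon,\delta)$-DP and the bound (1) is*
$$O\Big((L^\star+1)\log(d/\beta)+\frac{\log^{3/2}(d)\sqrt{\log(1/\delta)}+\log(T/\beta)\log(d/\beta)}{\varepsilon}\Big).$$
*The same holds for $\eta=\eta_0$, with $\log^{3/2}(d/\beta)$ in place of $\log^{3/2}d$.*

This is the main theorem of [AFKT23] with three corrections. Appendix A shows that the original statement fails if any one of them is omitted.

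1. We write $L^\star+1$ for $L^\star$. The extra term is absorbed whenever $\varepsilon=O(\log(T/\beta))$.
2. We use the rate $\varepsilon/(2K)$ in (ii) when it exceeds $\eta_0$. The two bounds in (ii) have the same order whenever $\beta\ge1/d$ or $\log(1/\delta)=O(\log(T/\beta))$.
3. We assume $\varepsilon\le16\log(1/\delta)$ in (ii). The original assumption $\varepsilon\le\sqrt{\log T\log(1/\delta)}$ implies this whenever $\delta\le T^{-1/256}$.

**Proof.** *Privacy.* Let $\mathcal A(U,V)$ denote the algorithm that computes its draws from a loss sequence $U$ and its tests from a loss sequence $V$. Both sequences are arbitrary here, and we change one at a time. In case (i), put $\delta=0$.

Fix $V$ and the Laplace noise. The time of each draw is then determined by the earlier draws, and the output is determined by all the draws. Changing one round of $U$ changes each $w_s(x)$, and hence $\phi_s$, by a factor of at most $e^{\eta/2}$. So each of the at most $K$ draws in step 3 is $\eta$-DP. Lemma 1 now shows that $\mathcal A(\cdot,V)$ is $(\varepsilon/2,\delta)$-DP: either $K\eta=\varepsilon/2$, or $\eta=\eta_0$ and
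$$\frac{K\eta_0^2}2+\eta_0\sqrt{2K\log(1/\delta)}=\frac{\varepsilon^2}{64\log(1/\delta)}+\frac\varepsilon4\le\frac\varepsilon2.$$

Now fix $U$, and consider a transcript of all draws and test outcomes. Its probability is a product of one factor for each draw, which does not involve $V$, and one AboveThreshold factor for each monitored phase, which involves only the rounds of that phase. Changing one round of $V$ therefore changes at most one factor, and by a ratio of at most $e^{\varepsilon/2}$ (Lemma 2). So $\mathcal A(U,\cdot)$ is $(\varepsilon/2)$-DP. For neighbors $\mathcal S,\mathcal S'$ we conclude that
$$\Pr[\mathcal A(\mathcal S,\mathcal S)\in\mathcal O]\le e^{\varepsilon/2}\Pr[\mathcal A(\mathcal S',\mathcal S)\in\mathcal O]+\delta\le e^{\varepsilon}\Pr[\mathcal A(\mathcal S',\mathcal S')\in\mathcal O]+\delta.$$

*Utility.* Put $\alpha=8B/\varepsilon$. Since $\Pr[|\nu_t|>u]\le e^{-\varepsilon u/8}$ for all real $u$,
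$$\Pr\big[|\nu_t|+|\rho_s|>\alpha\big]\le e^{-B}\,\mathbb E\,e^{\varepsilon|\rho_s|/8}=2e^{-B}=\beta/T^2.$$
So with probability at least $1-\beta$ we have $|\nu_t|+|\rho_s|\le\alpha$ for all $s,t\in[T]$. Fix any such noise, so that only the draws remain random. Two facts follow.

- **(a)** A monitored phase has loss at most $L+\alpha+1$, because its test did not fire before its last round.
- **(b)** If a phase with expert $x$ starts in round $s$ and ends with a switch in round $t$, then its loss is at least $L-\alpha=L^\star+4/\eta$. The maximum in the definition of the weight of $x$ then grows by at least $4/\eta$, so $w_{t+1}(x)\le e^{-2}w_s(x)$.

It remains to count the switches. Consider a monitored phase starting in round $s$. For each expert $x$, let $\tau(x)$ be the start of the next phase if $x$ is drawn, with $\tau(x)=\infty$ if no switch would follow. Set $w_\infty\equiv0$ and $\phi_\infty=0$. Since the adversary is oblivious and the noise is fixed, neither the weights nor the function $\tau$ depend on which expert is actually drawn.

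**Lemma 3.** $\ \mathbb E_{x\sim p_s}\big[\phi_{\tau(x)}\big]\le e^{-1/2}\phi_s$.

*Proof.* Let $r(x,y)=w_{\tau(x)}(y)/w_s(y)\in[0,1]$, so that $\phi_{\tau(x)}/\phi_s=\mathbb E_{y\sim p_s}\,r(x,y)$. If $\tau(y)\le\tau(x)$, then $r(x,y)\le r(y,y)\le e^{-2}$, by monotonicity of the weights and (b). Hence for every pair $x,y$, one of $r(x,y)$ and $r(y,x)$ is at most $e^{-2}$, and the other is at most $1$. For independent $x,y\sim p_s$, symmetry gives
$$\frac{\mathbb E\,\phi_{\tau(x)}}{\phi_s}=\mathbb E\,\frac{r(x,y)+r(y,x)}2\le\frac{1+e^{-2}}2<e^{-1/2}.\qquad\square$$

Let $t_0=1$, and let $t_k$ be the value given to $s$ at the $k$-th switch, or $\infty$ if there is no such switch. For $k<K$, Lemma 3 gives $\mathbb E[\phi_{t_{k+1}}\mid t_k]\le e^{-1/2}\phi_{t_k}$, where both sides vanish if $t_k=\infty$. Also $\phi_1=d$, and $\phi_t\ge w_t(x^\star)=1$ for every finite $t$. Therefore
$$\Pr[t_K<\infty]\le\mathbb E\,\phi_{t_K}\le d\,e^{-K/2}\le\beta.\tag{2}$$
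If $t_K=\infty$, there are at most $K$ phases and all are monitored, so (a) gives (1).

Finally, we substitute the parameters. We have $KB=O(\log(T/\beta)\log(d/\beta))$. The rate $\varepsilon/(2K)$ gives $\varepsilon K/\eta=2K^2$, the rate $\eta_0$ gives $\varepsilon K/\eta=O\big(K^{3/2}\sqrt{\log(1/\delta)}\big)$, and their maximum gives both bounds. If $\beta\ge1/d$, then $K=O(\log d)$. Otherwise $K=O(\log(1/\beta))$, so $K^2=O(KB)$. In either case the bounds in (i) and (ii) follow. $\blacksquare$

### 3.1 Improved bounds for low-loss experts

The expert $x^\star$ entered the proof only through the lower bound on $\phi_t$ used in (2). This lets us remove the truncation from the weights, and with it the logarithmic factor on $L^\star$. Li and Ye [LY26] also use untruncated weights, and obtain a finer dependence on $L^\star$ in expectation.

**Corollary 1.** *In the setting of Theorem 1, let $K=\lceil4\log(d/\beta)\rceil$ and let $\eta$ be as in (i) or (ii). Run Algorithm 1 with loss bound $0$, rate $\eta'=\min\{\eta,K/(2L^\star)\}$ and threshold $4/\eta'+8B/\varepsilon$, where $\eta'=\eta$ if $L^\star=0$. The privacy guarantee is unchanged, and with probability at least $1-2\beta$,*
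$$\sum_{t=1}^T\ell_t(x_t)\le8L^\star+K\Big(\frac4\eta+\frac{16B}\varepsilon+1\Big).$$

**Proof.** Each draw is still $\eta$-DP, so the privacy proof applies. Now $\phi_t\ge e^{-\eta'L^\star/2}\ge e^{-K/4}$ for finite $t$, so (2) becomes $\Pr[t_K<\infty]\le e^{K/4}\cdot d\,e^{-K/2}\le\beta$. When $t_K=\infty$, fact (a) bounds the loss by $K(4/\eta'+16B/\varepsilon+1)$, and $4K/\eta'\le4K/\eta+8L^\star$. $\blacksquare$

## 4 Conclusion

Beyond standard privacy tools, the realizable regret bound for private experts rests on one symmetry: of two independently drawn experts, each is equally likely to be dropped first. Our proof does not narrow the gap between the $\log^{1.5}d$ upper bound and the $\log d$ lower bound of [AFKT23]. The extra factor comes entirely from composing $\Theta(\log d)$ fresh draws, and it would be interesting to know whether correlated draws can avoid it.

## A Counterexamples at extreme parameter values

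These examples justify the three corrections listed after Theorem 1, and are not used in its proof. Throughout, $L^\star=0$ and $K$ is the value from [AFKT23], rounded up.

**1. The additive term.** Take $d=2$, $\ell_t=(0,1)$ for all $t$, and a small fixed $\beta$. The loss in the first round is $1$ with probability $1/2$. Without the $+1$, the bound in (i) tends to $0$ as $\varepsilon\to\infty$.

**2. The sampling rate.** Take the same losses, with $\varepsilon=1$, $\beta=1/T$, $\log(1/\delta)=T^2/(512K)$ and $\eta=\eta_0$. Then $4/\eta=T$. With probability at least $(1-\beta)/2$, the algorithm starts with the second expert and (b) holds, so its total loss is $T$. The bound displayed in (ii) is only $O(T/\sqrt{\log T})$. So that bound does not hold in general for $\eta=\eta_0$.

**3. The range of $\varepsilon$.** Fix $\beta$ and $0<\delta\le1/2$, and take $\varepsilon=2048\log(1/\delta)$ and $\eta=\eta_0$. Let $d$ be large and even, and let $T$ be large in terms of $d$. Then $\varepsilon\le\sqrt{\log T\log(1/\delta)}$ and $\eta_0\ge\varepsilon/(2K)$.

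Let $H$ consist of half of the experts. In $\mathcal S$ the first loss is the indicator of $[d]\setminus H$, and in $\mathcal S'$ it is the indicator of $H$. All later losses are identically $1$. The draws in step 3 are then i.i.d. They land in $H$ with probability $1/2+\gamma$ under $\mathcal S$ and $1/2-\gamma$ under $\mathcal S'$, where $\gamma=\frac12\tanh(\eta/4)$. As $d\to\infty$,
$$2K\gamma^2\to\frac{\varepsilon^2}{1024\log(1/\delta)}=2\varepsilon.$$

With probability $1-o(1)$, all $K$ switches occur before round $T$, because the threshold and the noise are $O(\log T)$. Except with probability at most $2K/d=o(1)$, every switch changes the expert. Let $\mathcal O$ be the event that the output changes exactly $K$ times and more than half of the new experts lie in $H$. Hoeffding's inequality gives
$$\Pr[\mathcal A(\mathcal S)\in\mathcal O]\ge1-e^{-2\varepsilon}-o(1),\qquad\Pr[\mathcal A(\mathcal S')\in\mathcal O]\le e^{-2\varepsilon}+o(1).$$
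If the algorithm were $(\varepsilon,\delta)$-DP, we would get $1-e^{-2\varepsilon}\le e^{-\varepsilon}+\delta$, which is false.
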